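# A short proof of the convergence of the product-ray algorithm on the product space of unit simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doup and Talman showed that, under a nondegeneracy assumption, their product-ray algorithm leads from any starting point to an approximate solution of the nonlinear complementarity problem on a product of unit simplices. We give a simpler proof, under the same assumption and with the same path and error bounds. All simplices of the underlying V-triangulation are written as chains of integer vectors in one system of coordinates. A rank count then shows that the path continues in exactly one way until it reaches an approximate solution, and it gives the replacement rules at the same time. That the chains do triangulate the product space is proved separately.

*Key words:* Nonlinear complementarity problem, V-triangulation, variable dimension algorithm, complementary pivoting.

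## 1. Introduction

Let a finite index set $I$ be partitioned into nonempty blocks $I_1,\dots,I_N$. Let $S$ be the set of $x\in R^I_+$ whose coordinates sum to one on each block, and let $z:S\to R^I$ be continuous with

$$\sum_{i\in I_j}x_iz_i(x)=0,\qquad x\in S,\quad j=1,\dots,N. \tag{1.1}$$

The nonlinear complementarity problem (NLCP) asks for an $x^*\in S$ with $z(x^*)\le 0$. A variable dimension restart algorithm on $S$ was given by van der Laan and Talman [8]. Doup and Talman [3] introduced the V-triangulation and the product-ray algorithm, which can leave an arbitrary point $v$ in the direction of any vertex of $S$. Their main result is that, under nondegeneracy, this algorithm follows a finite path from $v$ to a simplex containing an approximate solution. The method is treated at length in Doup [2] and was extended to polytopes by Talman and Yamamoto [13].

The proof in [3] cuts $S$ into regions, and each region into pieces indexed by a vertex of $S$ and $N$ permutations. Each piece is triangulated in its own coordinates. One must then find the facets on the boundary of a piece, identify what lies beyond each of them, and change coordinates accordingly. General frameworks for such arguments are due to Kojima and Yamamoto [7] and Freund [6]; see also the artificial level of [9]. These frameworks start from subdivided regions with suitable boundary relations, which still have to be supplied for the V-triangulation.

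In this paper we use a single system of coordinates for all pieces. A simplex becomes a chain of integer vectors having the same maximum on every block. The existence, uniqueness and explicit form of the next simplex all follow from counting the ways to add one vector to a chain. The count needs no pieces, permutations or subdivided manifolds, and it does not use the fact that the simplices form a triangulation. That fact is stated without proof in [3], and we prove it separately. The only outside result we need, beyond linear algebra, is Freudenthal's triangulation of $R^I$.

Several ingredients are not new. The door-in, door-out argument goes back to Lemke and Howson [10]. The linear system and the error estimate are those of [3], where an integer vector already records the first vertex of a simplex. The map (2.1) below is a Lovász extension [11]. Chains of this kind are familiar from edgewise subdivision [1, 4, 12], and Lemma 4.2 is an analogue of the diamond property of face lattices. Our contribution is the description of the whole algorithm in these coordinates, together with the count in Lemma 4.3.

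Section 2 describes the triangulation and Section 3 states the theorem. Section 4 proves the existence of the path and lists the steps. Variants are considered in Section 5.

## 2. The V-triangulation in integer coordinates

Fix $v\in S$ and a positive integer $m$. We write $e(T)$ for the indicator vector of $T\subseteq I$, $e(i)$ for a unit vector, and $e=e(I)$. Between vectors, $a<a'$ means $a\le a'$ and $a\ne a'$.

A set $T$ is *admissible* if it meets every block. In that case put

$$t(T)=|T|-N+1,\qquad S(T)=\{x\in S\mid \operatorname{supp}x\subseteq T\}.$$

An admissible set with $t(T)=1$ is a *transversal*. An admissible set is *active* if $v\notin S(T)$, and then $A(T)=\operatorname{conv}(\{v\}\cup S(T))$ has dimension $t(T)$. Admissible subsets of active sets are active.

**Definition 2.1.** A vector $\alpha\in R^I_+$ is *balanced* if it has the same maximum $b(\alpha)$ on every block. A *chain* is a set $\tau=\{a^0<\dots<a^g\}$ of balanced integer vectors with $a^g\le a^0+e$ and $b(a^g)\le m$. Its support is that of $a^g$. The *rank* of a balanced integer vector $a$ is

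$$\rho(a)=\sum_{i\in I}a_i-(N-1)b(a).$$

A nonzero balanced vector has admissible support. If $\alpha$ is balanced and supported in an admissible $T$, then $\alpha+c\,e(T)$ is balanced with maximum $b(\alpha)+c$ whenever it is nonnegative.

**Lemma 2.2.** *The rank increases strictly along a chain. If $\{a^0<\dots<a^g\}$ is a chain supported in an admissible set $T$, then*

$$g\le\rho(a^g)-\rho(a^0)\le t(T),$$

*with equality on the right if and only if $a^g=a^0+e(T)$.*

**Proof.** Let $a$ and $a+e(D)$ be balanced integer vectors with $D\ne\emptyset$. If their maxima agree, the rank rises by $|D|$. Otherwise the maximum rises by one, $D$ is admissible, and the rank rises by $t(D)$. Both amounts are positive. Apply this to consecutive members of the chain and to $a^g\le a^0+e(T)$, noting that $\rho(a^0+e(T))=\rho(a^0)+t(T)$. ∎

A chain with admissible support $T$ is *full* if $g=t(T)$. Its last member is then $a^0+e(T)$.

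To place the chains in $S$ we use the projections $p(K)\in S$, $K\subseteq I$, of [3, (5.1)]. Only the following properties matter. On a block that misses $K$, the point $p(K)$ equals $v$. On any other block $I_j$, it depends only on $v$ and $K\cap I_j$, and its support there is exactly $K\cap I_j$. Define

$$X(\alpha)=\frac1m\int_0^m p(\{i\mid\alpha_i>s\})\,ds,\qquad \alpha\in[0,m]^I. \tag{2.1}$$

For balanced $\alpha$ the set in the integrand is admissible when $s<b(\alpha)$ and empty otherwise. Hence

$$X(\alpha)=\Big(1-\frac{b(\alpha)}m\Big)v+Y(\alpha),\qquad Y(\alpha)=\frac1m\int_0^{b(\alpha)}p(\{i\mid\alpha_i>s\})\,ds. \tag{2.2}$$

The vector $Y(\alpha)$ is defined for every balanced $\alpha$. It is nonnegative, has the same support as $\alpha$, and sums to $b(\alpha)/m$ on each block.

**Definition 2.3.** The *V-triangulation* consists of the sets $\operatorname{conv}X(\tau)$, where $\tau$ is $\{0\}$ or a chain with active support. For active $T$, the collection $G(T)$ consists of those coming from full chains with support $T$.

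We check that these are the simplices of [3, Definition 3.3]. There each $T\cap I_j$ is ordered as $k^j_0,k^j_1,\dots$, and the first elements form a transversal $U$. One sets $q(U)=e(U)-v$, and $q(k^j_h)$ is the change in $p$ when $k^j_h$ is added to $U\cup\{k^j_1,\dots,k^j_{h-1}\}$. If $a$ vanishes outside $T$ and

$$b=a_{k_0^j}\ge a_{k_1^j}\ge\cdots\quad\text{for all }j, \tag{2.3}$$

then summation by parts gives

$$X(a)=v+m^{-1}\Big(b\,q(U)+\sum_{i\in T\setminus U}a_i\,q(i)\Big).$$

The simplices of [3] are thus obtained by starting at a nonnegative integer vector with $b<m$ and adding $e(U)$ and the $e(i)$, $i\in T\setminus U$, once each, with (2.3) holding throughout. Such a sequence is a full chain. Conversely, along a full chain the rank rises by one at every step and $b$ rises once. The increments are therefore one transversal and the remaining singletons of $T$. Ordering each block by decreasing $a^0_i$, with ties going to the coordinate raised first, gives (2.3).

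**Lemma 2.4.** *The V-triangulation is a triangulation of $S$, and $X$ identifies its simplices with the chains of Definition 2.3. For active $T$, the collection $G(T)$ triangulates $A(T)$. Every simplex has diameter at most $|I|/m$ in the maximum norm.*

**Proof.** Freudenthal's triangulation of $R^I$ consists of the convex hulls of all sets $\{a^0<\dots<a^g\}\subset Z^I$ with $a^g\le a^0+e$; see [5, 14]. Since $\alpha=\int_0^1\lfloor\alpha+se\rfloor\,ds$, the simplex with $\alpha$ in its relative interior has the vertices $\lfloor\alpha+se\rfloor$, $0\le s<1$.

Rounding preserves integer bounds and weak inequalities between coordinates. So if $\alpha$ lies in the set $\Lambda$ of balanced vectors with $b\le m$, these vertices form a chain. Also, an ordering of $I$ that sorts the barycentre of a chain sorts its whole convex hull. On vectors sorted by a fixed ordering, $X$ and the block maxima are affine. Thus the hulls of the chains triangulate $\Lambda$, and $X$ is affine on each of them.

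Next, every $y\ge0$ with equal block sums equals $Y(\alpha)$ for exactly one balanced $\alpha$. We use induction on $K=\operatorname{supp}y$, the case $K=\emptyset$ being clear. The balanced vectors with support $K$ are uniquely of the form $\alpha=c\,e(K)+\alpha'$, where $c>0$ and $\alpha'$ is balanced with $\operatorname{supp}\alpha'\subsetneq K$. For these,

$$Y(\alpha)=(c/m)\,p(K)+Y(\alpha').$$

Exactly one $c>0$ makes $y-(c/m)p(K)$ nonnegative with support smaller than $K$. This remainder has equal block sums and determines $\alpha'$ by induction.

In the same way, for $x\in S$ exactly one $c\in[0,1]$ makes $x-cv$ nonnegative and zero somewhere on $\operatorname{supp}v$. By (2.2), $Y^{-1}(x-cv)$ is the unique preimage of $x$ in the subcomplex of $\Lambda$ on which the support is empty or active. So $X$ maps this subcomplex bijectively, and affinely on each simplex, onto $S$. By (2.2) again, it maps the part supported in an active $T$ onto $A(T)$. The simplices of dimension $t(T)$ in $A(T)$ are those of $G(T)$.

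Finally, for integer $a$ the point $X(a)$ is the average of the $m$ points $p(\{i\mid a_i\ge r\})$, $r=1,\dots,m$. Raising one coordinate by one changes only one of them, which gives the bound on the diameter. ∎

## 3. The path of the algorithm and the accuracy of its end point

For a chain $\tau$ supported in an admissible set $T$, consider the system

$$\sum_{a\in\tau}\lambda_a z(X(a))+\sum_{i\notin T}\mu_i e(i)=\sum_{j=1}^N\beta_j e(I_j),\qquad \sum_{a\in\tau}\lambda_a=1,\qquad \lambda\ge0,\ \mu\ge0. \tag{3.1}$$

We call $(\tau,T)$ *feasible* if (3.1) has a solution. This is $T$-completeness in the terminology of [3]. A solution gives a point $x=\sum_a\lambda_aX(a)$ and an interpolated value $\bar z(x)=\sum_a\lambda_az(X(a))$. The system says that each coordinate of $\bar z(x)$ indexed by $T$ is maximal in its block.

**Definition 3.1.** A *room* is a pair $(\sigma,T)$, where $T$ is active and $\sigma$ is a full chain with support $T$. Its *walls* are the pairs $(\sigma\setminus\{a\},T)$ for $a\in\sigma$ and $(\sigma,T\cup\{i\})$ for $i\notin T$. A wall $(\tau,T)$ is *terminal* if $X(\tau)\subseteq S(T)$. A feasible terminal wall is a *complete simplex*.

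The rooms are the simplices of the collections $G(T)$. The system of a wall is that of the room with one $\lambda_a$ or $\mu_i$ set to zero. In every wall $(\tau,T)$ the chain $\tau$ has $t(T)$ members.

**Nondegeneracy assumption 3.2.** The vector $z(v)$ has a unique largest coordinate in each block. No solution of the system of a room has two of the variables $\lambda_a,\mu_i$ equal to zero.

This is implied by Assumption 3.5 of [3]. Let $T^0$ be the transversal of the largest coordinates of $z(v)$. Since $X(0)=v$, it is the only transversal $T$ for which $(\{0\},T)$ is feasible. If $v=e(T^0)$, then (1.1) shows that these largest coordinates are zero, so $v$ solves the NLCP.

The main result of [3] now reads as follows.

**Theorem 3.3.** *Let $v\in S$ and $m\ge1$, and let Assumption 3.2 hold.*

(a) *The feasible rooms, linked through common feasible walls, form finitely many disjoint finite paths and loops.*

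(b) *If $v\ne e(T^0)$, exactly one path starts at $(\{0\},T^0)$, and it ends in a complete simplex. Every path not starting there connects two complete simplices.*

(c) *Suppose $|z_i(x)-z_i(y)|<\varepsilon$ for all $i$ whenever $x$ and $y$ lie in one simplex of the V-triangulation. Let $(\lambda,\mu,\beta)$ solve (3.1) for a complete simplex, and let $x^*=\sum_a\lambda_aX(a)$. Then, for all $j$ and all $i\in I_j$,*

$$|\beta_j|<\varepsilon,\qquad z_i(x^*)<\beta_j+\varepsilon,\qquad\text{and}\qquad z_i(x^*)>\beta_j-\varepsilon\ \text{ if }x_i^*>0.$$

**Proof of (c).** Put $\mu_i=0$ for $i\in T$, so that $\bar z_i(x^*)=\beta_j-\mu_i$ for all $i\in I_j$. Since $x^*\in S(T)$, we have $\mu_i=0$ whenever $x_i^*>0$. Together with (1.1) this gives

$$\beta_j=\sum_{i\in I_j}x_i^*\big(\bar z_i(x^*)-z_i(x^*)\big).$$

All three bounds now follow from $|\bar z_i(x^*)-z_i(x^*)|<\varepsilon$. ∎

By Lemma 2.4 and uniform continuity, any given $\varepsilon>0$ is attained for large $m$, whatever the starting point. Parts (a) and (b) are proved in the next section.

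## 4. The steps of the algorithm and their convergence

The first lemma is the usual linear programming pivot step.

**Lemma 4.1.** *Under Assumption 3.2, a feasible room has exactly two feasible walls. Its solutions form a segment whose ends are the solutions of these walls.*

**Proof.** The system has $|I|+1$ equations and $|I|+2$ unknowns. As $T$ meets every block, $\lambda$ determines $\beta$ and $\mu$, so the solution set is a polytope. At a vertex, the equations and the tight inequalities have rank $|I|+2$, and at most one inequality is tight. Hence the equations define a line, and exactly one of the $\lambda_a,\mu_i$ vanishes at the vertex. That variable is not constant on the line. The polytope is therefore a segment of positive length on which no $\lambda_a$ or $\mu_i$ vanishes identically. So these variables are positive in its interior, and different ones vanish at its two ends. ∎

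The next two lemmas give the replacement step. They do not involve $z$.

**Lemma 4.2.** *If $c<c'$ belong to a chain and $\rho(c')-\rho(c)=2$, then exactly two balanced integer vectors lie strictly between $c$ and $c'$.*

**Proof.** Write $c'=c+e(D)$ and $M=\{i\in D\mid c_i=b(c)\}$. For $E\subseteq D$, the vector $c+e(E)$ is balanced if and only if $E\cap M$ is empty or admissible. In particular, either $M=\emptyset$ and $|D|=2$, or $M$ is admissible and $|D|=N+1$. The nonempty proper subsets $E$ that qualify are the two singletons if $M=\emptyset$, the sets $M$ and $D\setminus M$ if $|M|=N$, and the two transversals in $D$ if $M=D$. ∎

**Lemma 4.3.** *A wall $(\tau,T)$ belongs to exactly one room if it is terminal or if $\tau=\{0\}$. Every other wall belongs to exactly two rooms.*

**Proof.** Write $t=t(T)$ and $\tau=\{c^1<\dots<c^t\}$. By (2.2), the wall is terminal if and only if $T$ is not active or $b(c^1)=m$. A room with this wall is either of the form $(\tau\cup\{a\},T)$, or it is $(\tau,\operatorname{supp}\tau)$ with $\operatorname{supp}\tau\ne T$. If $T$ is not active, only the latter is possible, and we are done. So let $T$ be active. By Lemma 2.2, $\rho(c^t)-\rho(c^1)$ is $t$ or $t-1$.

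If it is $t$, then $c^t=c^1+e(T)$. Thus $\operatorname{supp}\tau=T$, the wall is not terminal, and $\tau\ne\{0\}$. By Lemma 2.2 nothing can be added at either end of $\tau$. Exactly one consecutive pair in $\tau$ has rank difference two, and the others have difference one. Lemma 4.2 gives exactly two rooms.

If it is $t-1$, nothing fits between members of $\tau$. By Lemma 2.2 an added vector must be

$$c^1+e(T)\qquad\text{or}\qquad c^t-e(T).$$

The first gives a room unless $b(c^1)=m$, that is, unless the wall is terminal. The second gives a room if and only if $\operatorname{supp}\tau=T$. If instead $\operatorname{supp}\tau\ne T$ and $\tau\ne\{0\}$, then $\operatorname{supp}\tau$ is active and Lemma 2.2 forces $t(\operatorname{supp}\tau)=t-1$. The room $(\tau,\operatorname{supp}\tau)$ then takes the place of the second one. So there are two rooms, less one if $b(c^1)=m$ and less one if $\tau=\{0\}$. These exceptions exclude each other because $m\ge1$. ∎

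**Proof of Theorem 3.3(a) and (b).** Form a finite graph whose nodes are the feasible walls. By Lemma 4.1, each feasible room is an edge joining two different nodes. A room with a feasible wall is itself feasible, so by Lemma 4.3 every node has degree one or two. This proves (a).

The nodes of degree one are the complete simplices and, if $v\ne e(T^0)$, the wall $(\{0\},T^0)$ of the room $(\{0,e(T^0)\},T^0)$. This last wall is not terminal. Since every path has two ends, (b) follows. ∎

The proof of Lemma 4.3 also names the next room. Table 1 records the result when the path leaves the room $(\{a^0<\dots<a^t\},T)$ through a wall that is not terminal. The last column gives the corresponding rule of [3], written there in the coordinates (2.3).

**Table 1.** The passage to the next room.

| Variable that becomes zero | Change | Rule in [3] |
|---|---|---|
| $\mu_i$ | add $i$ to $T$ and $a^t+e(i)$ to the chain | Lemma 4.1 |
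| $\lambda_{a^0}$ | replace $a^0$ by $a^1+e(T)$ | Table 1, row 1 |
| $\lambda_{a^r}$, $0<r<t$ | replace $a^r$ by the other balanced integer vector strictly between $a^{r-1}$ and $a^{r+1}$ | Table 1, row 2; Lemma 4.3 |
| $\lambda_{a^t}$, with $a^{t-1}\ge e(T)$ | replace $a^t$ by $a^{t-1}-e(T)$ | Table 1, row 3 |
| $\lambda_{a^t}$, with $a^{t-1}_i=0$ for some $i\in T$ | delete $a^t$ from the chain and $i$ from $T$ | Lemma 4.4 |

The product-ray algorithm is therefore the following.

*Step 0.* If $v=e(T^0)$, stop. Otherwise start in the room $(\{0,e(T^0)\},T^0)$ at the solution of the wall $(\{0\},T^0)$.

*Step 1.* Increase the one variable $\lambda_a$ or $\mu_i$ that is zero, keeping (3.1) satisfied, until another becomes zero. If the wall so reached is terminal, stop.

*Step 2.* Pass to the next room by Table 1 and return to Step 1.

By Theorem 3.3, no room is visited twice. Unless it stops at Step 0 with an exact solution, the algorithm reaches a complete simplex after finitely many steps. The points $x=\sum_a\lambda_aX(a)$ trace a piecewise linear path from $v$ to $x^*$. In a room $(\sigma,T)$, the point $x$ lies in $A(T)$ and the coordinates of $\bar z(x)$ indexed by $T$ are maximal in their blocks.

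## 5. Other projections and degenerate problems

We used only the properties of $p(K)$ listed before (2.1). The barycentre and orthogonal projections of [3, Section 5] have these properties, so all the results above also hold for the $V^1$- and $V^2$-triangulations. The vertex projection does not have full support, and the variant $V^3$ is not covered here.

If Assumption 3.2 fails, the standard perturbation applies. Let $n=|I|$ and add $\delta=(\eta,\eta^2,\dots,\eta^n)$ to $z$. A solution for a room with two zero variables expresses $(-\delta,1)\in R^{n+1}$ as a linear combination of at most $n$ columns of the unperturbed system. These columns lie in a hyperplane through the origin, which contains $(-\delta,1)$ for only finitely many $\eta$. Ties in $z(v)+\delta$ also occur for only finitely many $\eta$. So Assumption 3.2 holds for all small $\eta>0$.

The proofs of (a) and (b) do not use (1.1). For each small $\eta$, the algorithm therefore stops at a feasible pair $(\tau,T)$ with $X(\tau)\subseteq S(T)$. Some pair occurs for a sequence $\eta\to0$, and by compactness it is feasible for $z$ itself. The proof of (c) does not use Assumption 3.2, so its bounds hold for this pair.
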